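# How Much Information Can Be Read in One Step?

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse autoencoder reads features from a vector with one affine map followed by a threshold or a top-$k$ rule. Gadzinski and Mocanu showed that, on a random dictionary, such a decoder uses a constant number of dimensions per bit, and conjectured that structured dictionaries do not do much better. We prove a limit that holds for **every dictionary and every affine encoder**, with no noise and no assumption on norms, coherence, margins or precision. Let $k$ of $N$ features be active, with $\ln^7N\le k\le N^\eta$ and $\eta<1$, and let $H$ be the entropy of the active set in nats. If $d\le(1-\epsilon)H$, the probability of exact recovery tends to zero. For $k\le d\le(1-\epsilon)H$, the least possible expected number of errors is $\Theta(k^2/d)$, while random dictionaries escape this error floor at $d=(2+\epsilon)H$. The limit is specific to one step: with a suitable dictionary and encoders, two steps of generalized matching pursuit need only $O(k\sqrt{\ln N})=o(H)$ dimensions.

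## 1 Introduction

Much of interpretability research models an activation vector $y\in\mathbb R^d$ as a sum of a few codewords from a large dictionary (Elhage et al., 2022). A sparse autoencoder (SAE) tries to identify these codewords by computing one affine score per feature and keeping the largest scores (Gao et al., 2024). When it fails, we would like to know whether better weights could have succeeded.

Gadzinski and Mocanu, cited below as [GM], analyzed the case where the dictionary is random and each feature is scored by its own codeword. For $k\approx N^\eta$, they placed the dimension needed for exact recovery between $\frac{2}{1-\eta}H$ and $\frac{2(1+\sqrt\eta)}{1-\sqrt\eta}H$. They conjectured that no structured dictionary gives a significant improvement, and asked whether iterative decoding is necessary.

In practice, both the dictionary and the encoder are learned. The usual Shannon limit does not constrain them, because a noiseless real coordinate has infinite capacity. We show that one-step decoding has a finite capacity anyway.

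### 1.1 Contributions

1. We prove that a one-step decoder reads at most **one nat per dimension**, whatever its dictionary and encoder (Theorem 1). This establishes the conjecture of [GM] up to a constant factor, for a much larger class of decoders.
2. We determine the optimal error beyond this limit up to a constant factor (Theorem 2). Random dictionaries escape the resulting error floor with at most twice the optimal dimension.
3. We show that $T$ steps of generalized matching pursuit can succeed with $O(Tk(\ln N)^{1/2^{T-1}})$ dimensions (Theorem 3). A second step therefore improves on every one-step decoder by an unbounded factor.

### 1.2 Relation to Other Work

Sufficient conditions of order $k\ln N$ for one-step recovery go back at least to Plate (1995) and Bajwa et al. (2010). Recent versions for superposition are due to Ivanitskiy et al. (2026) and Vompa (2026).

The closest lower bound for arbitrary dictionaries and encoders is that of Garg et al. (2026). They show that $d=\Omega(k^2\ln(N/k)/\ln k)$ is needed to decode *every* sparse input, provided $N$ is large compared with $k^3$. This bound does not extend to random inputs, for which $O(k\ln N)$ dimensions suffice. The Welch bound used in [GM], and its version for untied encoders (Borobia et al., 2026), control mean squared interference. They do not by themselves control the probability of error. We know of no published bound growing faster than $k$ that covers random supports, arbitrary dictionaries and arbitrary encoders.

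Our proof uses successive decoding of geometrically scaled signals. This idea comes from superposition coding (Cover, 1972; Joseph & Barron, 2014) and from lower bounds for stable sparse recovery, discussed in Section 4.3. Our treatment of small success probabilities follows the blowing-up method of Ahlswede et al. (1976). Our constructions combine the parabola representation of equality (Paturi & Simon, 1986) with multilevel hashing and peeling (Broder & Karlin, 1990; Goodrich & Mitzenmacher, 2011).

### 1.3 Structure of This Work

- Section 2 defines the codes and decoders.
- Section 3 explains why a limit should exist and what makes it delicate.
- Section 4 states the main results, which rest on the proofs in the appendices.
- Section 5 returns to the conjecture about random dictionaries.

## 2 Superposition Codes and Their Decoders

We use the model of [GM]. A dictionary is any matrix $F=[f_1\ \dots\ f_N]\in\mathbb R^{d\times N}$. The support $X$ is a uniformly random $k$-subset of $[N]$, and its code is $Y=FX=\sum_{i\in X}f_i$. Its entropy $H=\ln\binom Nk$ satisfies
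$$k\ln(N/k)\le H\le k\ln(eN/k).$$

### 2.1 One-Step Decoders

An **encoder** is any family of affine scores $\lambda_i(y)=\langle g_i,y\rangle+b_i$, one for each feature. A **one-step decoder** returns a set $\hat X$ whose members all score strictly higher than its non-members. The size of $\hat X$ may depend on $y$ in any way.

This includes ReLU and JumpReLU activations, since thresholds can be absorbed into the $b_i$. It also includes top-$k$ with ties broken by index. There are finitely many codes, so a small perturbation of the $b_i$ removes the ties without changing the output.

Call $j\ne i$ a **rival** of $i$ at $y$ if $\lambda_j(y)\ge\lambda_i(y)$. For a real list size $L$, say that $i$ is **missed** at $y$ if it has at least $L$ rivals. Define
$$\delta_L=\tfrac1k\,\mathrm E\,\#\{i\in X: i\text{ is missed at }Y\}.$$
Say that $X$ is **separated** if no member of $X$ has a rival outside $X$ at $Y$.

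Exact recovery implies that $X$ is separated. Furthermore,
$$\mathrm E|\hat X\triangle X|\ge k\,\delta_{2k}.\tag{1}$$
Indeed, if $|\hat X|\le2k$, then no missed feature is selected. Otherwise there are more than $k$ errors.

### 2.2 Generalized Matching Pursuit

Generalized matching pursuit (gMP) starts from $\hat X=\emptyset$ and has fixed step sizes $k_1+\dots+k_T=k$. Step $t$ scores the residual $Y-F\hat X$ and adds the $k_t$ best unselected features, breaking ties by index. In [GM], the scores are inner products with the codewords. Here each step may have its own encoder, and the step sizes may be unequal.

## 3 Information Theory Without Noise

Any limit must use both the additivity of the code and the affine form of the scores. With an unrestricted decoder, the dictionary $f_i=2^i$ works in dimension one. With an unrestricted code, the $2k+1$ coefficients of $-\prod_{j\in X}(t-j)^2$ can be read by evaluating at $t=i$, which is linear.

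Even with both restrictions, one step can recover most of $X$ in a dimension that does not depend on $N$.

**Proposition 1.** *For every map $h:[N]\to[B]$ into buckets, there are a dictionary of dimension $3B$ and an encoder with the following property. The score of $i$ is $1$ if $i$ is the only active feature in its bucket, and is at most $0$ otherwise. For some $h$, thresholding at $1/2$ makes at most $k^2/B$ errors in expectation.*

*Proof.* Give each bucket three coordinates. In those of $h(i)$, put $f_i=(1,i,i^2)$ and $g_i=(1-2i^2,4i,-2)$, with zeros elsewhere and $b_i=0$. Then $\langle g_i,f_j\rangle$ equals $1-2(i-j)^2$ within a bucket and $0$ across buckets, which gives the first claim. For a random $h$, each active feature shares its bucket with another with probability at most $k/B$. $\square$

Thus about $300k$ dimensions recover 99% of the active features, with no false positives, for every $N$. A lower bound of order $H$ has to detect the few errors that remain.

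The following heuristic motivates our argument. Put $\theta=1-1/k$ and $Z=\sum_{t\ge1}\theta^tf_{I_t}$, where $I_0,I_1,\dots$ are random features. The weights lie in $[0,1]$ and sum to $k-1$, so $f_{I_0}+Z$ is an average of codes of supports containing $I_0$. Comparisons between affine scores survive averaging, so this vector should reveal about $\ln(N/k)$ nats about $I_0$.

On the other hand, $f_{I_0}+Z$ is distributed like $Z/\theta$. If $Z$ had finite differential entropy, the information revealed would be exactly $d\ln(1/\theta)\approx d/k$. This suggests $d\ge k\ln(N/k)$.

However, $Z$ need not have a density, and a single badly decoded support can spoil an average. The proof resolves both problems.

## 4 Main Results

### 4.1 A Limit for All One-Step Methods

**Theorem 1.** *Fix $\eta<1$ and $\epsilon>0$. Over any regime where*
$$\ln^7N\le k\le N^\eta,\qquad d\le(1-\epsilon)H,$$
*every sequence of dictionaries and one-step decoders satisfies $\mathrm P(\hat X=X)\to0$ as $N\to\infty$.*

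Some lower bound on $k$ is necessary. When $k=o(\ln N)$, Proposition 1 gives exact recovery with probability tending to one and $d=o(H)$.

Next, let $\mathrm{err}(d,k,N)$ be the infimum of $\mathrm E|\hat X\triangle X|$ over all dictionaries and one-step decoders.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there are $c,K>0$ such that, whenever $k\ge K$ and $N/k\ge K$,*
$$c\,\frac{k^2}d\le\mathrm{err}(d,k,N)\le6\,\frac{k^2}d\qquad\text{if }k\le d\le(1-\epsilon)H,$$
$$\mathrm{err}(d,k,N)\le2k\,(k/N)^c\qquad\text{if }d\ge(2+\epsilon)H.$$

Both theorems follow from one statement, proved in Appendix B.

**Proposition 2.** *Consider a sequence of dictionaries, encoders and list sizes $L\ge2k$, with $k\to\infty$ and $A:=\ln(N/L)\to\infty$. Suppose that one of the following holds.*

*(a) $\delta_LA\to0$.*

*(b) $L=2k$, $\ln^7N\le k\le N^\eta$, and $X$ is separated with probability at least $p_0$, for constants $\eta<1$ and $p_0>0$.*

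*Then $\liminf d/(kA)\ge1$.*

*Proof of Theorem 1.* If the success probability does not tend to zero, then (b) holds along a subsequence. Since $kA=(1+o(1))H$, this contradicts $d\le(1-\epsilon)H$. $\square$

*Proof of Theorem 2.* By case (a), there is $K_0\ge2$ such that $k,A\ge K_0$, $L\ge2k$ and $\delta_LA\le1/K_0$ together imply $d>(1-\epsilon/2)kA$. Given $k\le d\le(1-\epsilon)H$, choose
$$A=\max\Big\{K_0,\ \frac d{(1-\epsilon/2)k}\Big\},\qquad L=Ne^{-A}.$$
For large $N/k$ we have $L\ge2k$, because $d/k\le(1-\epsilon)\ln(eN/k)$. Since $d\le(1-\epsilon/2)kA$, it follows that
$$\delta_{2k}\ge\delta_L>\frac1{K_0A}\ge\frac k{K_0^2d}.$$
The lower bound now follows from (1). The matching upper bound is Proposition 1 with $B=\lfloor d/3\rfloor$.

For the last claim, use Fact 6 of Appendix A with a fixed $\tau<1$ such that $\tau^2(1+\epsilon/2)>1$. $\square$

### 4.2 More Than One Step

**Theorem 3.** *For all $N\ge3$, $1\le k\le N$ and $T\ge1$, there are a dictionary of dimension*
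$$d\le17\,T\,k\,(\ln N)^{1/2^{T-1}}$$
*and a $T$-step gMP decoder whose failure probability is at most $1/N+Te^{-k/(12\ln N)}$.*

The proof is in Appendix C. In the regime of Theorem 1, two steps read $\Omega(\sqrt{\ln N})$ nats per dimension, and three steps read $\Omega((\ln N)^{3/4})$. Up to scaling, each coordinate of these codes is an integer with $O(\ln N)$ bits.

### 4.3 Comparison with Compressive Sensing

Do Ba et al. (2010) proved that stable sparse recovery needs $\Omega(k\ln(N/k))$ measurements. They stack many sparse vectors at geometric scales and recover them in turn. Price & Woodruff (2011) derive related bounds from the capacity of the Gaussian channel. Both arguments assume a decoder that tolerates perturbations of its input. Margin conditions play a similar role for retrieval embeddings (Bangachev et al., 2026).

We assume only that the decoder works on exact codes of random binary vectors. The main new step is to show that affine scores then have the required tolerance automatically.

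## 5 How Far From Optimal Are Random Dictionaries?

Fix $\eta\in(0,1)$ and let $k=\lfloor N^\eta\rfloor$. Define the *cost* of a decoding task as the infimum of the constants $C$ for which it can be achieved with $d\le CH$ as $N\to\infty$, using any dictionary and encoders.

**Corollary 1.** *The costs, in dimensions per nat, are as follows.*

| Decoder | Requirement | Cost |
|---|---|---|
| One step | $\mathrm P(\hat X=X)\to1$ | between $1$ and $\frac{2(1+\sqrt\eta)}{1-\sqrt\eta}$ |
| One step | $o(k/\ln N)$ expected errors | between $1$ and $2$ |
| One step | $\omega_Nk/\ln N$ expected errors, for any given $\omega_N\to\infty$ | $0$ |
| Two steps | $\mathrm P(\hat X=X)\to1$ | $0$ |

The upper bound in the first row is Corollary 2 of [GM]. The other entries follow from Theorems 1–3.

Random dictionaries attain the upper bounds in the first two rows. So when errors must be rare, learning the dictionary and the encoder saves at most a constant factor. When the allowed error rate is much larger than $1/\ln N$, it can save an unbounded factor.

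## 6 Summary and Conclusions

An additive code read by one affine score per feature has a finite capacity, even in exact arithmetic. For error rates of $o(1/\ln N)$, this capacity lies between one half and one nat per dimension. Beyond one nat per dimension, the error rate is at least of order $k/d$, and no choice of weights removes this floor. A second decoding step can remove it.

We have not closed the factor of two in the capacity, and we have no matching lower bound for $T\ge2$. Our lower bounds are asymptotic and concern equally likely binary features, so they do not give numerical limits for a particular SAE.

## A Standard Results

Below, $z$ is a vector of independent uniform signs and $|\cdot|$ is the Euclidean norm. For Facts 1 and 2, see Cover & Thomas (2006).

**Fact 1 (Fano).** If $\Xi\in[q]$ can be guessed from $W$ with error probability $p$, then $H(\Xi\mid W)\le\ln2+p\ln q$.

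**Fact 2 (Gaussian channel).** Let $Q$ be a random vector of dimension at most $d$, and let $G$ be an independent standard Gaussian. Then
$$I(Q;Q+\kappa G)\le\tfrac d2\ln\big(1+\mathrm E|Q|^2/(d\kappa^2)\big).$$

**Fact 3.** For every vector $w$, we have $\mathrm P(\langle w,z\rangle\le-|w|/\sqrt2)\ge1/24$. This follows from symmetry, the Paley–Zygmund inequality and $\mathrm E\langle w,z\rangle^4\le3|w|^4$.

**Fact 4 (Sauer–Shelah and Massart lemmas).** Half-spaces cut at most $(ep/(d+1))^{d+1}$ subsets out of $p\ge d+1$ points of $\mathbb R^d$. For a finite set $\mathcal A\subset[-1,1]^M$, we have $\mathrm E\max_{a\in\mathcal A}\langle a,z\rangle\le\sqrt{2M\ln|\mathcal A|}$.

**Fact 5 (Kane, 2014).** Let $h:\{\pm1\}^R\to\{0,1\}$ be the indicator of an intersection of at most $K$ half-spaces, where $K\ge2$. Flipping a uniformly random coordinate of $z$ changes $h(z)$ with probability $O(\sqrt{\ln K/R})$, with an absolute constant.

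**Fact 6 ([GM], proof of Lemma 3).** Let $F$ have independent uniform entries $\pm1/\sqrt d$. Fix a support of size $k$ and threshold $\langle f_i,Y\rangle$ at $\tau\in(0,1)$. The expected number of errors is at most $ke^{-(1-\tau)^2d/2k}+Ne^{-\tau^2d/2k}$.

## B Proof of Proposition 2

We use the dictionary to build a code for a Gaussian channel, and the encoder to decode it. Fact 2 then bounds the rate.

We may assume $d\le kA$. By adding zero coordinates we may also assume $d\ge k$, which does not affect the conclusion because $k=o(kA)$.

Fix an integer $m\ge2$ and a constant $\Lambda\ge2m$. Implied constants may depend on $m,\Lambda,\eta,p_0$. Put
$$n=\lfloor k/m\rfloor,\qquad\theta=1-1/m,\qquad\ell=\lceil\Lambda A\rceil,\qquad M=\ell n,$$
$$q=\lfloor e^A/A^5\rfloor,\qquad\sigma^2=1/(4A).$$
Let $n'=n$ in case (a), and $n'=\lceil n/\ln^2N\rceil$ in case (b). Put $J=\lceil M/n'\rceil$ and $V=\ell+J$. In case (a), $V=O(A)$. In case (b), $A=\Theta(\ln N)$ and $V=O(A^3)$.

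### B.1 The Channel Code

Fill the following positions with features drawn uniformly without replacement.

- There are $\ell$ *data blocks* of $n$ slots each. A data slot $s$ holds a reference feature $c_{s,0}$ and candidates $c_{s,1},\dots,c_{s,q}$.
- There are $J$ *noise blocks* of $n$ slots each. In each block, $n'$ slots are *paired* and hold two features $c_s^+,c_s^-$. The other slots hold one feature.
- There are $k-mn$ *filler* slots holding one feature each.

This uses $O(kAq+kA^3)=o(N)$ features, since $N\ge2ke^A$. Let $\mathcal C$ denote the whole draw.

Independently, draw a uniform message $\Xi_s\in[q]$ for each data slot and a standard Gaussian $\gamma_s$ for each paired slot. Write $a_s=c_{s,\Xi_s}$, and set
$$D_s=f_{a_s}-f_{c_{s,0}}\ \text{ for data slots},\qquad D_s=f_{c_s^+}-f_{c_s^-}\ \text{ for paired slots}.$$

Let $U_t$ be the sum of the $f_{a_s}$ over data block $t$. Let $U'_j$ be the sum over noise block $j$ in which an unpaired slot contributes its codeword and a paired slot contributes $\frac12(f_{c_s^+}+f_{c_s^-})+\frac\sigma2\gamma_sD_s$. Define
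$$Z_0=\frac{m-1}J\sum_{j=1}^JU'_j,\qquad Z_t=\theta(U_t+Z_{t-1}).$$
The channel output is $Z_\ell$.

### B.2 Averaging Ordinary Codes

By induction, $Z_{t-1}$ is a combination of at most $V$ block sums, with deterministic weights in $[0,1]$ that add up to $m-1$. The polytope of such weight vectors has $0/1$ vertices. By Carathéodory's theorem, the weight vector is a convex combination of at most $V$ indicators of sets of $m-1$ blocks. Fix such a combination for each $t$, with coefficients $\alpha_v$.

A **scene** of block $t$ consists of one of these sets of $m-1$ blocks, together with block $t$ and the filler. It has exactly $k$ slots. The slots of block $t$ are its **targets**.

The **filling** $\phi$ of a scene lists $a_s$ for each data slot, both features for each paired slot, and the single feature of every other slot. It is a uniformly random sequence of at most $2k$ distinct features. For any filling, and any real vector $z$ indexed by the paired slots, define
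$$y(\phi,z)=\sum_{\text{unpaired entries }c}f_c+\sum_{\text{paired }s}\Big(\frac{1+z_s}2f_{c_s^+}+\frac{1-z_s}2f_{c_s^-}\Big).$$
Summing over the scenes $v$ of block $t$ gives
$$U_t+Z_{t-1}+\sum_{\text{filler }c}f_c=\sum_v\alpha_v\,y(\phi_v,\sigma\gamma).\tag{2}$$

If $z$ is a vector of uniform signs, then $y(\phi_v,z)$ is the code of a uniformly random support, and each target holds a uniformly random member of that support. Call a filling $\phi$ **good for** a target if the feature in that target is missed at $y(\phi,z)$ with probability at most $1/48$ over the signs $z$.

The first lemma turns tolerance of random signs into tolerance of Gaussian noise.

**Lemma 1.** *If $\phi$ is good for a target holding the feature $a$, then the expected number of rivals of $a$ at $y(\phi,\sigma\gamma)$ is at most $49L$.*

*Proof.* Call $j$ *frequent* if it is a rival of $a$ with probability at least $1/24$ under uniform signs. For each frequent $j$, the event that $j$ is a rival and $a$ is not missed has probability at least $1/48$. Fewer than $L$ of these events can hold at once, so at most $48L$ features are frequent.

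For any other $j\ne a$, write $(\lambda_a-\lambda_j)(y(\phi,z))=w_0+\langle w,z\rangle$. Fact 3 forces $w_0>|w|/\sqrt2$. Hence $j$ is a rival at $y(\phi,\sigma\gamma)$ with probability at most $e^{-1/(4\sigma^2)}=L/N$. Summing over $j$ proves the claim. $\square$

### B.3 Repairing Bad Fillings

In case (b), most fillings may be bad. We show that a good one is usually nearby.

**Lemma 2.** *In case (b), for every scene, the expected Hamming distance from its filling to a filling that is good for all its targets is $O(\sqrt k)$.*

*Proof.* **Step 1: a small resampling is harmless.** Let $S$ be a random support with $n$ marked targets. Obtain $S'$ by replacing $j\le mn'$ of the other members with fresh random features. We claim that, uniformly in $j$,
$$\mathrm P(S\text{ is separated and some target is missed at }FS')=o(1).\tag{3}$$

We use the grouping argument of Peres (2004). Choose $R=\lfloor(k-n)/(mn')\rfloor=\Theta(\ln^2N)$ disjoint groups of $j$ non-target positions. Without replacement, draw two alternative contents for each group and one feature for every other position. Let $\mathcal X$ be the set of features drawn, so that $|\mathcal X|\le2k$. A vector $z\in\{\pm1\}^R$ selects a support, whose code is affine in $z$.

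Let $h(z)=1$ if no target has a rival outside $\mathcal X$. This is an intersection of at most $N^2$ half-spaces. A separated support has $h=1$, and $h=1$ implies that no target is missed at list size $2k$. Flipping a random coordinate of $z$ produces a pair distributed like $(S,S')$. So Fact 5 bounds the probability in (3) by $O(\sqrt{\ln N/R})=o(1)$.

**Step 2: good fillings have constant probability.** A scene has at most $mn'$ paired slots. Conditionally on two independent sign vectors $z,z'$, the supports they select form a pair as in (3). If the filling is bad for some target, then some target is missed under $z'$ with probability more than $1/48$.

Therefore the probability that the filling is bad for some target and $z$ selects a separated support is $o(1)$. The filling is thus good for all targets with probability at least $p_0-o(1)\ge p_0/2$.

**Step 3: blowing up.** Let $r$ be the distance to the set of such fillings, and reveal the entries of the filling one at a time. For two values of the next entry, a transposition couples the completions so that they differ in at most two positions. The Doob martingale of $r$ therefore has increments at most $2$, and $\operatorname{Var}r\le8k$. Since $\mathrm P(r=0)\ge p_0/2$, we get $(\mathrm Er)^2\le16k/p_0$. $\square$

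In case (b), let $\phi^*$ be a nearest filling that is good for all targets, chosen as a function of $\phi$. In case (a), let $\phi^*=\phi$.

Let $\Gamma$ list every changed entry, with its scene, position, old feature and new feature. Let $\mathcal T$ be the set of paired slots changed in at least one scene. Call a data slot **spoiled** if, in some scene where it is a target, it is changed or $\phi^*$ is not good for it. In both cases,
$$H(\Gamma)=o(MA),\qquad\mathrm E|\mathcal T|=o(M),\qquad\mathrm E\,\#\{\text{spoiled slots}\}=o(M).\tag{4}$$

To see this in case (a), note that nothing is changed. By Markov's inequality, a slot is spoiled with probability at most $48V\delta_L=o(1)$.

In case (b), the expected number of changes is $O(\ell V\sqrt k)$. This is $o(M)$, because $V=O(\ln^3N)$ and $k\ge\ln^7N$. Each change can be described in $O(\ln N)=O(A)$ nats, which gives (4).

### B.4 Decoding the Messages

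**Lemma 3.** $H(\Xi\mid\mathcal C,\Gamma,\gamma_{\mathcal T},Z_\ell)=o(MA)$.

*Proof.* Suppose we are also given the messages of all data blocks after $t$. Running the recursion backwards yields $U_t+Z_{t-1}$, and so the right side of (2). Each difference $y(\phi_v^*,\sigma\gamma)-y(\phi_v,\sigma\gamma)$ is determined by $\Gamma$ and $\gamma_{\mathcal T}$. We can therefore compute
$$W=\sum_v\alpha_v\,y(\phi_v^*,\sigma\gamma).$$
For each slot $s$ of block $t$, guess the candidate with the highest score at $W$. The scores are affine, so this guess is correct if no other candidate of $s$ is a rival of $a_s$ at any of the points $y(\phi_v^*,\sigma\gamma)$.

Fix a scene $v$ and condition on $\phi_v$ and $\Xi_s$. The vector $\gamma$ is still standard Gaussian. Each other candidate of $s$ is independent of $\gamma$ and uniform on the features outside $\phi_v$, of which there are at least $N/2$. If $\phi_v^*$ keeps $a_s$ in slot $s$ and is good for $s$, Lemma 1 shows that some other candidate is a rival with probability at most $98qL/N\le98/A^5$.

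Hence the guess for $s$ is wrong with probability at most $\mathrm P(s\text{ is spoiled})+98V/A^5$. By (4), these probabilities sum to $o(M)$. Apply the chain rule to the blocks in decreasing order, and Fact 1 to each slot. $\square$

### B.5 The Capacity of the Channel

The Gaussian noise that has not been revealed has covariance proportional to
$$\Sigma=\sum_{s\text{ paired},\ s\notin\mathcal T}D_sD_s^T.$$
Define $\|x\|^2=\lim_{\mu\downarrow0}x^T(\Sigma+\mu I)^{-1}x$, which is infinite outside the range of $\Sigma$. Call a data slot an **outlier** if $\|D_s\|>1$. The next lemma is what lets us avoid assumptions on the dictionary.

**Lemma 4.** *The expected number of outliers is at most $(\beta+o(1))M$, where $\beta=4\big(x+\sqrt{2x\ln(4e/x)}\big)$ and $x=2m/\Lambda$.*

*Proof.* Match each data slot $s$ with its own paired slot $s'$, and put
$$\Delta=\sup_{u\in\mathbb R^d}\sum_s\Big(\mathbf 1\{|\langle u,D_s\rangle|>1\}-\mathbf 1\{|\langle u,D_{s'}\rangle|>1\}\Big).$$
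These $2M$ vectors are exchangeable. So, as in Vapnik & Chervonenkis (1971), multiplying the summands by independent uniform signs preserves the law of $\Delta$. The summands are determined by the subset that a half-space cuts out of the $4M$ points $\pm D_s,\pm D_{s'}$. Eventually $(d+1)/M\le x\le1$, so Fact 4 gives
$$\mathrm E\Delta\le M\sqrt{2x\ln(4e/x)}.$$

Now fix all the vectors and $\mathcal T$. Draw a centered Gaussian $u$ with covariance $(\Sigma+\mu I)^{-1}$. For small $\mu$, each outlier has $|\langle u,D_s\rangle|>1$ with probability at least $1/4$. By Markov's inequality, the expected number of paired slots with this property is at most
$$|\mathcal T|+\operatorname{tr}\big(\Sigma(\Sigma+\mu I)^{-1}\big)\le|\mathcal T|+d.$$
There are therefore at most $4(\Delta+|\mathcal T|+d)$ outliers. Take expectations and use (4). $\square$

Let $\Omega_s=\Xi_s$ if $s$ is an outlier, and $\Omega_s=0$ otherwise. Then
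$$H(\Omega)\le M\ln2+(\beta+o(1))M\ln q.$$
Collect the side information as $\mathcal S=(\mathcal C,\Gamma,\Omega,\gamma_{\mathcal T})$. The variables $\Gamma$ and $\Omega$ are functions of $(\mathcal C,\Xi)$, the set $\mathcal T$ is a function of $\Gamma$, and $\gamma$ is independent of $(\mathcal C,\Xi)$. Hence
$$H(\Xi\mid\mathcal S)\ge M\ln q-H(\Gamma)-H(\Omega).$$
Using (4), Lemma 3 and $\ln q=(1-o(1))A$, we obtain
$$I(\Xi;Z_\ell\mid\mathcal S)\ge(1-\beta-o(1))MA.\tag{5}$$

For the upper bound, let $\omega_s=\theta^{\ell-t+1}$ for $s$ in data block $t$, so that $\sum_s\omega_s\le k$. Up to a term determined by $\mathcal S$, the output $Z_\ell$ equals
$$Q+\kappa\sum_{s\text{ paired},\ s\notin\mathcal T}\gamma_sD_s,\qquad Q=\sum_{\substack{s\text{ data,}\\ \text{not an outlier}}}\omega_sD_s,\qquad\kappa=\frac{\theta^\ell(m-1)\sigma}{2J}.$$
Given $\mathcal S$, the vector $Q$ is a function of $\Xi$ with values in the range of $\Sigma$. On that range, with the norm $\|\cdot\|$, the second term is $\kappa$ times a standard Gaussian independent of $\Xi$. Fact 2 and Jensen's inequality give
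$$I(\Xi;Z_\ell\mid\mathcal S)\le\frac d2\ln\Big(1+\frac{\mathrm E\|Q\|^2}{d\kappa^2}\Big).$$

It remains to bound the signal power.

- In case (a), $\Sigma$ depends only on the noise blocks. Swapping $a_s$ with $c_{s,0}$ negates $D_s$ and preserves both the joint law and the set of outliers. The cross terms in $\mathrm E\|Q\|^2$ therefore vanish, and $\mathrm E\|Q\|^2\le\sum_s\omega_s^2\le k$.
- In case (b), the triangle inequality gives $\|Q\|\le k$, and eventually $\ln k\le A/(1-\eta)$.

Since $d\ge k$, in both cases $\mathrm E\|Q\|^2/d\le e^{CA}$, for a constant $C\ge0$ independent of $m$ and $\Lambda$. Also $\kappa\le1$ and $\ln(1/\kappa)\le\ell/(m-1)+O(\ln A)$. Thus
$$I(\Xi;Z_\ell\mid\mathcal S)\le d\Big(\frac\ell{m-1}+\frac{CA}2+O(\ln A)\Big).\tag{6}$$

Compare (5) with (6), and divide by $\ell\ge\Lambda A$. Since $M/\ell=(1+o(1))k/m$,
$$\liminf\frac d{kA}\ \ge\ \frac{(1-\beta)/m}{1/(m-1)+C/(2\Lambda)}.$$
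Let $\Lambda\to\infty$, so that $\beta\to0$ and the right side tends to $1-1/m$. Then let $m\to\infty$. $\square$

## C Proof of Theorem 3

Put $\rho=(\ln N)^{1/2^{T-1}}$ and $B=\lceil4\rho k\rceil$. Define $\nu_t=k\rho^{1-2^{t-1}}$ and $n_t=\lfloor\nu_t\rfloor$. Then
$$\nu_1=k,\qquad\nu_{t+1}=\frac{\nu_t^2}{\rho k},\qquad\nu_T=\frac{\rho k}{\ln N}.$$

Stack $T-1$ copies of the dictionary of Proposition 1, built from independent uniformly random maps into $B$ buckets. Below them, place an independent Rademacher dictionary of dimension $d'=\lceil16\rho k\rceil$. The total dimension is $3(T-1)B+d'\le17T\rho k$.

Step $t<T$ uses the encoder of the $t$th copy and selects $n_t-n_{t+1}$ features. Step $T$ uses inner products with the Rademacher codewords and selects $n_T$ features.

Fix a support, and suppose the first $t-1$ steps have selected only active features. The residual is then the code of $n_t$ features, and this set is independent of the $t$th part of the dictionary.

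For $t<T$, hash these features one at a time. The number that land in an occupied bucket is dominated by a binomial variable with mean $n_t^2/B\le\nu_{t+1}/4$. By a Chernoff bound, it exceeds $\nu_{t+1}/2$ with probability at most
$$e^{-\nu_{t+1}/12}\le e^{-k/(12\ln N)}.$$
Otherwise at most $n_{t+1}$ of the features share a bucket with another. At least $n_t-n_{t+1}$ of them then have score $1$, while every inactive feature has score at most $0$. So step $t$ selects only active features.

At step $T$, there is nothing to do if $n_T=0$. Otherwise, apply Fact 6 with $\tau=1/2$ and $d'\ge16n_T\ln N$. The remaining features have the highest scores, except with probability at most $Ne^{-d'/(8n_T)}\le1/N$.

A union bound gives the stated failure probability for each support, on average over the dictionary. Some fixed dictionary therefore attains it for a uniformly random support. $\square$
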